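# Enumerating Actual Causes: Exact Backtracking with Output-Sensitive Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

An actual cause states which facts of a particular situation produced an observed outcome. Reyd, Diaconescu and Dessalles proved that all Halpern–Pearl (HP) causes can be found by backtracking from the outcome through the causal graph. Their exact algorithm, ISI, also backtracks from non-minimal interventions, and it can take exponential time on models with few causes. We strengthen their theorem in two ways. First, for every finite acyclic model, it is enough to backtrack one variable at a time from minimal objects that we call primes. Given the mechanisms as tables or rules, primes can be listed without repetition, with polynomial delay and in polynomial space. With tables, they never outnumber the interventions that ISI finds. On a class that contains monotone circuits and the preemption benchmark of Reyd et al., they are exactly the HP-causes. Second, we classify all finite sets of Boolean gates. HP-causes can be listed with polynomial delay if the gates are all monotone or all affine. In every other case, no output-polynomial algorithm exists unless P = NP.

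## 1 Introduction

An outcome usually has several actual causes, and tasks such as assigning responsibility depend on all of them. The number of causes can be exponential in the size of the model. The natural demand on an exact algorithm is therefore that it spend little time *per cause*.

Reyd et al. (2026) proved that their Iterative Sub-Instance algorithm (ISI) returns exactly the HP-causes of any finite acyclic model. The theorem says nothing about cost, and the cost can be far out of proportion to the answer. A tree of AND gates on $n$ variables has $n-1$ causes, yet exact ISI finds exponentially many interventions on it (Section 5.1). Two other exact methods also have exponential worst cases (Woydt et al., 2026; Strobel et al., 2026).

We make two contributions.

1. We give an algorithm, Prime Backtracking (PB), that is sound, complete and exact on every finite acyclic model and takes polynomial time per object listed (Theorem 1). If no variable is *contested*, a condition checkable in polynomial time, these objects are the HP-causes themselves. On monotone Boolean models, PB needs only the inputs of ISI (Theorem 2).
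2. We determine, for every finite set of Boolean gates, whether the causes can be listed in output-polynomial time (Theorem 3). A single contested variable is enough to rule this out, unless P = NP (Theorem 4).

The elementary step of PB comes from the enumeration of database keys (Lucchesi and Osborn, 1978). What we add is a reduction that handles witnesses and multi-valued variables, a search tree that needs only polynomial space, and the classification. To our knowledge, these are the first polynomial-delay guarantees for HP-causes that place no restriction on the shape of the graph.

## 2 Background

### 2.1 Structural Causal Models

We fix an acyclic structural causal model (SCM) and a context. There are $n$ endogenous variables, with finite domains. A variable $X$ has parents $\mathrm{Pa}(X)$, a mechanism $F_X$ into which the context has been substituted, and an actual value $x^*$. The target $T$ is Boolean, with actual value $t^*$. A multi-valued target is replaced by the indicator of its actual value. All other variables are assumed to be ancestors of $T$.

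A *literal* $X{=}x$ is *actual* if $x=x^*$ and *deviating* otherwise. We identify a partial assignment with its set of literals, and write $\tau$ for the deviating literal of $T$. An intervention forces a partial assignment of variables other than $T$. It *cancels* $T$ if $\tau$ holds in its outcome.

### 2.2 Actual Causation and the HP-Definition

We use the modified definition of Halpern (2015). Condition AC1 only says that the cause and the outcome take their actual values, so we leave it implicit.

**Definition 1 (HP-cause).** A set $C\not\ni T$ of variables satisfies AC2 if some canceling intervention forces every variable of $C$ to a deviating value and forces a disjoint *witness* set $W$ to its actual values. The set $C$ is an *HP-cause* if no proper subset of it also satisfies AC2 (condition AC3).

> **Illustration.** Suzy and Billy throw rocks at a bottle, and Suzy's arrives first. The equations are $SH=ST$, $BH=BT\wedge\neg SH$ and $BS=SH\vee BH$, with $ST=BT=1$. The causes of $BS$ are $\{SH\}$ and $\{ST\}$, both with witness $\{BH\}$.

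### 2.3 Limitations and Challenges

A subproblem of ISI consists of a settled set $L$, a free set $I$ and some forced values. The first subproblem has $L=\{T\}$, $I=\mathrm{Pa}(T)$ and nothing forced. A *solution* assigns all of $I$ so that, together with the forced values, $T$ is canceled. Let $C$ and $W$ be the deviating and actual variables of the resulting intervention. For every non-empty $Q\subseteq C\cap I$, ISI creates a subproblem with

$$L'=L\cup Q,\qquad I'=\mathrm{Pa}(Q)\setminus(C\cup W\cup L'),$$

in which $(C\setminus Q)\cup W$ stays forced. *Exact ISI* finds all solutions of all subproblems, using an oracle $\phi$ that tells whether an intervention cancels $T$.

**Theorem (Reyd et al., 2026).** *Every set $C$ found by exact ISI satisfies AC2, every HP-cause is found, and the inclusion-minimal sets found are the HP-causes.*

To discuss cost we use two standard notions. An algorithm has *polynomial delay* if the time before the first output, between two outputs and after the last output is polynomial in the input size. It is *output-polynomial* if its total time is polynomial in the sizes of the input and the output. The first property implies the second.

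## 3 Related Work

### 3.1 Exact HP-Cause Identification

Ibrahim and Pretschner (2020) find a smallest cause by integer programming. Woydt et al. (2026) propagate the negated outcome backward through the equations and prove soundness and completeness, with exponential worst-case cost. Strobel et al. (2026) list all causes in Boolean models by a branch-and-bound search over $O(3^n)$ regions.

### 3.2 Tractable Cases

Eiter and Lukasiewicz (2006) treat an earlier HP definition on trees and on certain decomposable graphs. Caltais et al. (2026) study fault trees, which are circuits of AND and OR gates. They show that checking one candidate under the modified definition takes polynomial time, and they give algorithms for finding causes.

### 3.3 Enumeration for Horn Clauses

Lucchesi and Osborn (1978) generate minimal keys by replacing one element of a key with the body of a clause and minimizing the result. Bérczi et al. (2020) obtain polynomial delay in this way, and Eiter and Makino (2007) prove a related result for abductive explanations. These procedures store the solutions already found. After our reduction, they would give polynomial delay on uncontested models, with possibly exponential space. We avoid the storage by reverse search (Avis and Fukuda, 1996), with a parent map that uses acyclicity.

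Our hardness proofs adapt the idea behind the hardness of listing the minimal true sets of a monotone formula (Gurvich and Khachiyan, 1999). That result does not transfer directly, because internal gates are also causes and can make the output exponentially long.

These lines of work leave open when HP-causes can be listed at polynomial cost per cause. We turn to this question next.

## 4 Our Algorithm

### 4.1 Problem Formulation and Assumptions

A *rule* $R\to(X{=}x)$ has a deviating literal as its head. Its body $R$ is a partial assignment of $\mathrm{Pa}(X)$ such that $F_X(p)=x$ for every full assignment $p\supseteq R$ of the parents. Every body contains a deviating literal, since the actual parent values produce $x^*$.

A *rule set* must contain, whenever $F_X(p)=x\ne x^*$, some rule $R\to(X{=}x)$ with $R\subseteq p$. Its *size* $m$ is $n$ plus the total number of literals in its rules. Two choices are always available:

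- the *table rules*, whose bodies assign all the parents;
- the *minimal rules*, whose bodies are inclusion-minimal.

With in-degree at most $\Delta$ and domains of size at most $d$, both have $m=O(n\Delta(d+1)^\Delta)$. For AND and OR gates of any in-degree, the minimal rules have size linear in the circuit. If the equations are unknown but a simulator displays the variables, each table row is read by forcing the parents.

### 4.2 Intuition

Suppose that $T$ is canceled once some literal $\ell$ holds, and that $R\to\ell$ is a rule. We would like to replace $\ell$ by $R$ and discard whatever becomes redundant. The obstacle is that one variable may be wanted at two values. For instance, it may have to deviate to support one step and remain actual to support another. We therefore find the variables for which this can happen, and record a value for those only. With these records included, minimal objects are sufficient for backtracking.

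### 4.3 Prime Construction

One pass in reverse topological order defines the *useful* literals, each with a set $\mathrm{req}(\ell)$ of literals that must accompany it.

- The literal $\tau$ is useful, and $\mathrm{req}(\tau)=\{\tau\}$.
- A rule $R\to\ell$ is *live* if $\ell$ is useful and $R\cup\mathrm{req}(\ell)$ gives no variable two values.
- A literal $\ell'$ is useful if it occurs in the body of a live rule. Then $\mathrm{req}(\ell')$ is the intersection of the sets $R\cup\mathrm{req}(\ell)$ over all live rules $R\to\ell$ with $\ell'\in R$.

A variable with two or more useful literals is *contested*, and so are these literals.

The *atoms* are the useful deviating literals, together with one new symbol $\langle\ell\rangle$, called a *commitment*, for each contested literal $\ell$. Each live rule $R\to\ell$ gives the *clause*

$$\{\ell'\in R:\ell'\text{ deviating}\}\cup\{\langle\ell'\rangle:\ell'\in R\text{ contested}\}\ \longrightarrow\ \ell .$$

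We order the atoms with the commitments first and the literals in topological order, so that $\tau$ is last. For a set $S$ of atoms, $\mathrm{cl}(S)$ is its closure under the clauses. We call $S$ a *key* if $\tau\in\mathrm{cl}(S)$, and *consistent* if it has at most one commitment per variable.

**Definition 2 (Prime).** A *prime* is a consistent, inclusion-minimal key. The prime $\{\tau\}$ is the *root*.

A useful literal is *enabled* by $S$ if it is uncontested or its commitment is in $S$. For a non-root prime $K$, let $C(K)$ be the set of variables of the literals in $K$; commitments do not count. Let $e(K)$ consist of the literals in $K$ and all actual literals enabled by $K$.

> **Illustration.** In the rock-throwing model, the live rules are $\{SH{=}0,BH{=}0\}\to BS{=}0$ and $\{ST{=}0\}\to SH{=}0$. Nothing is contested. The non-root primes are $\{SH{=}0\}$ and $\{ST{=}0\}$, and in both cases $e(K)$ adds the witness $BH{=}0$.

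### 4.4 The PB Algorithm

For a key $S$, the procedure $\mathrm{prune}(S)$ scans its atoms from last to first and deletes an atom whenever the remaining set is still a key. The result is a minimal key.

A *support* of a non-root prime $K$ is a set $D\supseteq K\cup\{\tau\}$ in which every atom of $D\setminus K$ is the head of a clause with body in $D$. Unless stated otherwise we take $D=\mathrm{cl}(K)$. Write $D\setminus K=\{z_1<\dots<z_r=\tau\}$ and $S_i=K\cup\{z_1,\dots,z_i\}$. Take the least $i$ for which $S_i\setminus\{a\}$ is a key for some $a\in K$, and then the least such $a$. Define

$$\mathrm{parent}(K)=\mathrm{prune}(S_i\setminus\{a\}).$$

```
Algorithm 1: Prime Backtracking (PB)
1  compute the atoms and clauses; push {τ} on an empty stack
2  while the stack is not empty:
3      K ← pop
4      if K ≠ {τ}: output C(K) and e(K)
5      Children ← ∅
6      for each z ∈ K and each clause R → z:
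7          S ← (K \ {z}) ∪ R
8          if S is consistent and parent(prune(S)) = K:
9              Children ← Children ∪ {prune(S)}
10     push every member of Children
```

### 4.5 Correctness Guarantees and Practical Use

All proofs are in Appendix A.

**Theorem 1 (PB correctness and cost).** *For every finite acyclic SCM and every rule set of size $m$, PB lists each non-root prime exactly once, with delay $O(m^4)$ and space $O(m^3)$. Moreover:*

*(a) Every $e(K)$ is a canceling intervention, so $C(K)$ satisfies AC2. Every HP-cause equals some $C(K)$. The inclusion-minimal sets $C(K)$ are exactly the HP-causes.*

*(b) With table rules, the number of non-root primes is at most the number of distinct interventions that exact ISI finds as solutions.*

*(c) If no variable is contested, $K\mapsto C(K)$ is a bijection from the non-root primes to the HP-causes. The HP-causes are then listed with polynomial delay and in polynomial space.*

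Part (a) is the conclusion of the ISI theorem. Part (b) shows that, given the tables, PB is never more than a polynomial factor slower than exact ISI. Section 5.1 shows that part (c) can give an exponential gain.

A Boolean model is *monotone* if all its mechanisms are non-decreasing. Such models can be handled without access to the mechanisms.

**Theorem 2 (Oracle version).** *Given only the graph, the actual values and the oracle $\phi$ of a monotone Boolean model, a variant of PB lists every HP-cause exactly once. It makes $O(2^\Delta n^3)$ oracle calls per output, with delay and space polynomial in $n$ and $2^\Delta$. If the mechanisms are known to be AND and OR gates of arbitrary in-degree, it makes $O(n^2|E|)$ calls per output, with polynomial delay and space, where $E$ is the edge set.*

## 5 Results

### 5.1 Comparison with ISI

**Monotone models and fault trees.** With minimal rules, every useful literal of a monotone model has the value $1-t^*$. No variable is contested, so Theorem 1(c) applies. This covers fault trees with arbitrary sharing of gates.

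**Trees.** Take a complete binary tree of AND gates with $\lambda\ge2$ leaves, all true. Its causes are the $2\lambda-2$ singletons other than $\{T\}$, and PB with minimal rules lists only these. Exact ISI finds at least $2^\lambda-1$ solutions (Appendix A.6).

**The SMK family.** This benchmark, due to Ibrahim and Pretschner (2020) and used by Reyd et al., is not monotone. With $k$ attackers, its target is $DK\vee SD$, where $DK=\bigvee_i DK_i$, $SD=\bigvee_i SD_i$, and

$$DK_i=GP_i\wedge GK_i\wedge\bigwedge_{j<i}\neg DK_j,\qquad SD_i=KMS_i\wedge\bigwedge_{j<i}\neg SD_j .$$

Each $GP_i$ and $GK_i$ is a disjunction of two sources, and each $KMS_i$ is a conjunction of two sources.

Among the minimal rules whose head has value 0, only $\{DK_j{=}1\}\to DK_i{=}0$ and its analogue for $SD_i$ use the value 1. Neither is live. Indeed, $DK_i{=}0$ can become useful only through the single rule for $DK{=}0$, whose body contains $DK_j{=}0$, and likewise for $SD_i$. Hence every useful literal has value 0, and nothing is contested.

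At most one $DK_i$ and one $SD_i$ are true, which leaves at most $6\cdot5=30$ causes. PB therefore runs in time polynomial in $k$. ISI with exhaustive search meets a subproblem with $2^k$ assignments.

### 5.2 Limits of Output-Sensitive Identification

Let $B$ be a finite set of Boolean functions. In a *$B$-model*, each variable is either a source set by the context, or a function of $B$ applied to endogenous variables and exogenous bits. A function is *affine* if it is a parity of some of its arguments, possibly negated.

**Theorem 3 (Dichotomy).** *If the functions of $B$ are all monotone or all affine, the HP-causes of $B$-models can be listed with polynomial delay and in polynomial space. Otherwise, there is no output-polynomial algorithm unless P = NP. In that case, under the Exponential Time Hypothesis (ETH), no algorithm runs in time $2^{o(n)}(N+1)^{O(1)}$, where $N$ is the number of causes.*

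Three small departures from the tractable cases are already hard.

**Theorem 4 (Sharpness).** *Unless P = NP, HP-causes cannot be listed in output-polynomial time in any of the following classes:*

*(i) circuits of binary AND and OR gates with a single NOT gate, even when the minimal rules leave only one variable contested;*

*(ii) models of in-degree two with non-decreasing mechanisms on $\{0,1,2\}$;*

*(iii) circuits of AND and OR gates with a single voting gate of unbounded in-degree.*

## 6 Discussion

### 6.1 Limitations

Outside the monotone case, PB needs a rule set, whereas ISI needs only the graph and $\phi$. When some variables are contested, primes may greatly outnumber causes, and the sets $C(K)$ must pass through a minimality filter, as in ISI. The polynomial bounds then apply per prime and exclude this filter. Theorem 4(i) shows that no algorithm can have a general polynomial bound per cause unless P = NP.

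Our results concern deterministic models, and we report no experiments.

### 6.2 Future Work

Theorem 3 classifies gate sets over all contexts at once. A finer classification would take the actual values into account. A classification over larger domains is also open, and Theorem 4(ii) shows that it must differ from the Boolean one.

## 7 Conclusion

Exact backtracking can be confined to minimal objects, each visited once at polynomial cost. This keeps the guarantees of the ISI theorem and gives polynomial delay whenever no variable is contested. Among finite Boolean gate sets, and assuming P ≠ NP, the monotone and the affine ones are the only sets for which polynomial cost per cause is possible.

## Appendix A. Proofs of Theorems

We first show that the primes form a tree that PB traverses. We then relate primes to causes and to the solutions of ISI. The oracle version and the lower bounds come last.

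### A.1 Setting and Notation

Section A.2 uses only three properties of the clauses: bodies are non-empty, every atom of a body precedes the head, and commitments are never heads. They have three consequences.

- The empty set is not a key.
- Whether $a\in\mathrm{cl}(S)$ depends only on the atoms of $S$ up to $a$. We call this *locality*.
- If $S$ is consistent, so is every subset of $\mathrm{cl}(S)$.

By induction along the order, every support of $K$ is contained in $\mathrm{cl}(K)$.

### A.2 The Parent Lemma

**Lemma 5.** *If $K$ is a minimal key and $K\subseteq S\subseteq\mathrm{cl}(K)$, then $\mathrm{prune}(S)=K$.*

**Proof.** Suppose that the scan reaches $a$, and that the later atoms it has kept are exactly those of $K$. The current set then contains $K$. If $a\notin K$, it is deleted.

Let $a\in K$. By locality, the atoms of $S$ before $a$ lie in $\mathrm{cl}(K\setminus\{a\})$. So do the later atoms that were kept. As $K\setminus\{a\}$ is not a key, $a$ is kept. ∎

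**Lemma 6 (Parent lemma).** *Let $K$ be a non-root prime, with any support $D$. Then $K'=\mathrm{parent}(K)$ is a well-defined prime, and:*

*(i) there are $z\in K'$ and a clause $R\to z$ such that $(K'\setminus\{z\})\cup R$ is consistent and is pruned to $K$;*

*(ii) $\mathrm{cl}(K')\subsetneq\mathrm{cl}(K)$.*

**Proof.** The index $i$ in the definition exists, because $K\neq\emptyset$ and $\tau\in S_r\setminus K$. Put $S_0=K$. Minimality of $K$ gives $i\ge1$, and the choice of $i$ gives

$$S_{i-1}\setminus\{b\}\text{ is not a key, for every }b\in K.\tag{1}$$

The set $K'$ is a minimal key contained in $\mathrm{cl}(K)$, hence a prime.

(i) Put $z=z_i$. If $z\notin K'$, then $K'\subseteq S_{i-1}\setminus\{a\}$, contrary to (1). So $z\in K'$. Choose a clause $R\to z$ with $R\subseteq D$. Its body precedes $z$, so $R\subseteq S_{i-1}$.

Suppose that some $b\in K$ lies in neither $K'$ nor $R$. Then $S_{i-1}\setminus\{b\}$ contains $R$, so its closure contains $S_i\setminus\{b\}\supseteq K'$. This contradicts (1). Since $z\notin K$, we obtain

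$$K\subseteq(K'\setminus\{z\})\cup R\subseteq\mathrm{cl}(K).$$

The middle set is consistent, and Lemma 5 shows that it is pruned to $K$.

(ii) We have $\mathrm{cl}(K')\subseteq\mathrm{cl}(K)$ and $a\in K\setminus K'$. If $a\in\mathrm{cl}(K')$, some clause with head $a$ has its body in $\mathrm{cl}(K)$. By locality this body lies in $\mathrm{cl}(K\setminus\{a\})$. Then $K\setminus\{a\}$ is a key, which is false. ∎

**Proposition 7.** *PB lists each non-root prime exactly once, with delay $O(m^4)$ and space $O(m^3)$.*

**Proof.** By Lemma 6(ii), the parent map makes the primes a tree with root $\{\tau\}$ and depth at most the number of atoms.

The set $S$ on line 7 is a key, because its closure contains $K$. It does not contain $\tau$. If it is consistent, $\mathrm{prune}(S)$ is therefore a non-root prime. By Lemma 6(i) and the test on line 8, the set `Children` consists exactly of the children of $K$. So PB is a depth-first traversal of the tree.

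There are $O(m)$ atoms, and the clauses have total size $O(m)$. Line 1 takes time $O(m^2)$. Testing whether a set is a key takes one pass, in time $O(m)$. One call of prune or parent needs $O(m^2)$ tests, and each prime has at most $m$ candidate children. This gives delay $O(m^4)$. The stack holds at most $m$ sets of size $O(m)$ for each of $O(m)$ levels. ∎

### A.3 Soundness

**Lemma 8.** *For every non-root prime $K$, the set $e(K)$ is an intervention that cancels $T$.*

**Proof.** Since $K$ is consistent, each variable has at most one enabled literal. Every literal $\ell\in K$ is enabled. Otherwise, each clause with $\ell$ in its body would need the missing atom $\langle\ell\rangle$, and $\ell$ could be deleted from $K$. Thus $e(K)$ consists of enabled literals and is a partial assignment. It does not mention $T$, and its deviating variables are $C(K)$.

We show by induction that every enabled literal $\ell\in\mathrm{cl}(K)$ holds under $e(K)$. If $\ell\in K$, it is forced. Otherwise, the clause of some live rule $R\to\ell$ has its body in $\mathrm{cl}(K)$. All literals of $R$ are then enabled. The actual ones are forced by $e(K)$, and the deviating ones hold by induction.

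The variable of $\ell$ is not forced, because its only enabled literal is $\ell$, which is neither actual nor in $K$. It follows its mechanism, so $\ell$ holds. Finally, $\tau$ is uncontested and belongs to $\mathrm{cl}(K)$. ∎

### A.4 Completeness

**Lemma 9.** *Every HP-cause $C$ equals $C(K)$ for some non-root prime $K$.*

**Proof.** Let $v$ be the outcome of an intervention that establishes AC2 for $C$, viewed as a set of literals. Build $\Gamma\subseteq v$ starting from $\{\tau\}$, as follows. If $\ell\in\Gamma$ is deviating and its variable is outside $C$, that variable is not forced. We may then choose a rule $R_\ell\to\ell$ with $R_\ell\subseteq v$, and we add $R_\ell$ to $\Gamma$.

We claim that each $\ell\in\Gamma$ is useful and satisfies $\mathrm{req}(\ell)\subseteq v$. This holds for $\tau$. If it holds for $\ell$ and a rule was chosen for $\ell$, then $R_\ell\cup\mathrm{req}(\ell)\subseteq v$, so the rule is live. Each $\ell'\in R_\ell$ is therefore useful, with $\mathrm{req}(\ell')\subseteq R_\ell\cup\mathrm{req}(\ell)\subseteq v$. The claim follows.

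Let $S$ consist of the literals of $\Gamma$ on variables of $C$ and the commitments of all contested literals of $\Gamma$. It is consistent because $\Gamma\subseteq v$. By induction in topological order, every deviating literal of $\Gamma$ is in $\mathrm{cl}(S)$. Hence $S$ is a key, and $\tau\notin S$.

Any minimal key $K\subseteq S$ is a non-root prime with $C(K)\subseteq C$. By Lemma 8, $C(K)$ satisfies AC2, and AC3 gives $C(K)=C$. ∎

### A.5 Exactness

**Proof of Theorem 1(a) and (c).** By Lemmas 8 and 9, the sets $C(K)$ all satisfy AC2 and include every HP-cause. Every set satisfying AC2 contains an HP-cause. The inclusion-minimal sets $C(K)$ are therefore exactly the HP-causes.

If nothing is contested, there are no commitments and each variable has at most one atom. Then $C(K)\subseteq C(K')$ holds if and only if $K\subseteq K'$. Distinct primes are incomparable, so the sets $C(K)$ are distinct and all minimal. ∎

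### A.6 Comparison with ISI

The next lemma is a version of the backtracking-chain argument of Reyd et al. Write $\partial L=\mathrm{Pa}(L)\setminus L$.

**Lemma 10.** *Let $\Gamma\ni\tau$ be a partial assignment, and let $L\ni T$ be a set of variables that deviate in $\Gamma$. Suppose that $\Gamma$ assigns $\mathrm{Pa}(L)$ and satisfies the equations of $L$, and that each variable of $L$ has a path to $T$ inside $L$. Then exact ISI finds the restriction of $\Gamma$ to $\partial L$ as a solution.*

**Proof.** Consider a subproblem with the following properties:

- its settled set $L_0$ satisfies $T\in L_0\subseteq L$;
- its free and forced variables together form $\partial L_0$;
- its forced variables lie outside $L$ and have their values in $\Gamma$.

The first subproblem is of this kind. Assign the free set $I$ according to $\Gamma$. By induction in topological order, every variable of $L_0$ takes its value in $\Gamma$, so this is a solution.

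If $I\cap L=\emptyset$, then $\partial L_0$ avoids $L$. The path condition gives $L_0=L$, and we are done. Otherwise, ISI expands this solution along $Q=I\cap L$, whose variables deviate. The new subproblem has the three properties and a larger settled set. ∎

**Proof of Theorem 1(b).** Let $K$ be a non-root prime. Build $\Gamma$ from $\{\tau\}$ by expanding each deviating literal outside $K$: choose a live rule for it whose clause has its body in $\mathrm{cl}(K)$, and add the body of that rule. All literals of $\Gamma$ are enabled, so $\Gamma$ is a partial assignment.

Let $L$ be the set of variables of the expanded literals. Table rules assign all parents, so Lemma 10 applies. Thus ISI finds the restriction $e$ of $\Gamma$ to $\partial L$.

It remains to show that $e$ determines $K$. The set $L$ consists of the variables with a path to $T$ that avoids the variables of $e$, and $\Gamma$ gives them their values under $e$. So $e$ determines $\Gamma$. The deviating literals of $e$ and the commitments of the contested literals of $\Gamma$ form a key contained in $K$. By minimality, this key is $K$. ∎

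For the tree of Section 5.1, let $\Lambda$ be any non-empty set of leaves. Apply Lemma 10 to the outcome of forcing $\Lambda$ to 0, with $L$ the set of gates that become 0. The resulting solution has deviating set $\Lambda$. This gives $2^\lambda-1$ distinct solutions.

### A.7 The Oracle Version

**Proof of Theorem 2.** Exchanging 0 and 1 preserves monotonicity, so assume $t^*=1$. Call a variable *true* if its actual value is 1.

Consider an intervention with deviating set $C$, and let $C_1$ be the true variables of $C$. Forcing only $C_1$ to 0 keeps every variable at or below its actual value. By induction, it also keeps every variable at or below its value under the original intervention. The HP-causes are therefore the minimal sets $S\not\ni T$ of true variables such that $[S\leftarrow0]$ cancels $T$.

Take the true variables as atoms, with $\tau=T$ and no commitments. Include a clause $R\to X$ for each minimal set $R$ of true parents whose change to 0 makes $F_X$ equal to 0, the other parents keeping their actual values. Under $[S\leftarrow0]$, the true variables that become 0 are exactly $\mathrm{cl}(S)$. So the non-root primes are the HP-causes, and one oracle call tests whether a set is a key. Sets containing $T$ need no call.

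PB uses the unknown clauses in two other places.

*Line 6.* We try every subset $R$ of the true parents of $z$, and discard $S$ if it is not a key. This includes all clauses. Additional candidates do no harm, since line 8 accepts only children of $K$. For AND and OR gates, it suffices to try the singletons and the set of all true parents.

*Supports.* Start with $W=\emptyset$ and scan the atoms $b\notin K\cup\{T\}$ in order. Add $b$ to $W$ if $[K\leftarrow0,\ W\cup\{b\}\leftarrow1]$ cancels $T$. Let $D$ be the set of atoms outside the final $W$. The final intervention $[K\leftarrow0,\ W\leftarrow1]$ cancels $T$.

Let $b\in D\setminus(K\cup\{T\})$. Holding $b$ at 1 destroyed the cancellation when $b$ was scanned. By monotonicity, it still does so with the final $W$. Hence $b$ has value 0 under the final intervention. So every atom of $D\setminus K$ is 0 without being forced, and has a clause whose body consists of atoms with value 0. These atoms lie in $D$. Thus $D$ is a support, determined by $K$.

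Lemma 6 holds for any support, so the traversal is correct. Each candidate costs $O(n^2)$ calls. A prime has at most $n2^\Delta$ candidates, or $|E|+n$ for AND and OR gates. The stack has at most $n$ levels. ∎

### A.8 The Dichotomy

**Tractable cases of Theorem 3.** Substituting the context preserves monotonicity and affineness. If $B$ is monotone, Theorem 2 applies with $\Delta$ bounded.

If $B$ is affine, delete the edges on which the mechanisms do not depend. Let $X$ be an ancestor of $T$ in the remaining graph, and take a shortest path from $X$ to $T$. Flip $X$ and hold all variables off the path at their actual values. The path has no chord, so each later variable on it has exactly one deviating parent and flips. Thus $\{X\}$ is a cause. A set containing no such ancestor cannot cancel $T$. The causes are exactly these singletons.

**A test for hardness.** Suppose that from an instance of an NP-hard problem we can build, in polynomial time, a model and a list $\mathcal L$ such that the instance is negative if and only if $\mathcal L$ is the set of causes. Run an output-polynomial algorithm for the time it is allowed when the output is $\mathcal L$. The instance is negative exactly when the algorithm halts within that time with output $\mathcal L$. Such an algorithm would give P = NP.

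**The formula.** Let $\Phi$ be a 3-CNF on $k$ variables, with three distinct variables in each clause. Replace its positive literals by new variables $p_i$ and its negative literals by new variables $q_i$, obtaining a monotone formula $\Phi^+$. Put

$$f=\Phi^+\vee\bigvee_{i=1}^k(p_i\wedge q_i).$$

The function $f$ has a true set containing no pair $\{p_i,q_i\}$ if and only if $\Phi$ is satisfiable. Hence its minimal true sets are exactly the $k$ pairs if and only if $\Phi$ is unsatisfiable.

**The model.** We describe each Boolean variable by its *deviation bit*, which is 1 when the variable is not at its actual value. In this description, a cause is forced to 1 and a witness to 0. The sources are $s$ and all $p_i,q_i$.

- The *first stage* computes $p_i'=p_i\wedge s$ and $q_i'=q_i\wedge s$, and then $Y=f(p',q')$ with binary $\wedge$ and $\vee$ gates.
- The *second stage* computes the disjunction $O$ of all first-stage variables by a chain of $\vee$ gates. It then computes $J=O\wedge\neg s$ and $T=Y\vee J$.

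We allow a *buffer*, which copies a deviation bit, on any edge except $s\to J$ and the edges leaving the $p_i$ and $q_i$. A buffer that feeds a first-stage gate belongs to the first stage. The size of the model is linear in that of $\Phi$.

**Lemma 11.** *The causes of this model are the singletons of the non-source variables other than $T$, and the sets $\{s\}\cup A$ where $A$ is a minimal true set of $f$.*

**Proof.** Force one non-source variable to deviate. Since $s$ stays actual, the deviation reaches $T$ through $O$ and $J$, or directly if that variable is a buffer on $Y\to T$. So all these singletons are causes, and every other cause consists of sources.

Let $C$ be a set of sources, with any witness. If $s\notin C$, no first-stage variable deviates, so $T$ does not deviate. If $s\in C$, then $J$ does not deviate, and $T$ can be canceled only through $Y$. The first stage is monotone, so witnesses cannot help. Therefore $C$ satisfies AC2 if and only if $C\setminus\{s\}$ is a true set of $f$. ∎

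Let $\mathcal L$ consist of those singletons and the sets $\{s,p_i,q_i\}$. It has at most $n$ members, and it is the set of causes if and only if $\Phi$ is unsatisfiable.

**Hard cases of Theorem 3.** It remains to realize this model over $B$, when $B$ contains a non-monotone function and a non-affine function. We use two classical facts about restrictions, familiar from the work of Post (1941).

First, a non-monotone function decreases between two adjacent inputs. Fixing its other arguments by exogenous bits gives a NOT gate. In deviation bits, a NOT gate is a buffer.

Second, write a non-affine function as a polynomial over $\mathbb F_2$, and choose an inclusion-minimal monomial among those of degree at least two. Set the arguments outside it to 0, and all but two arguments inside it to 1. This gives a gate

$$h(x,y)=(x\oplus\alpha)(y\oplus\beta)\oplus\gamma .$$

There is one input $\sigma$ at which $h$ differs from its value at the other three inputs. In deviation bits $y_1,y_2$, the gate computes:

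- $y_1\vee y_2$ if its actual input is $\sigma$;
- $y_1\wedge y_2$ if its actual input differs from $\sigma$ in both coordinates;
- $y_1\wedge\neg y_2$ if its actual input differs from $\sigma$ in the first coordinate only.

Create the gates in topological order, inserting a NOT gate on an input whenever its actual value is not the required one. Give $s$ the actual value $\sigma_2$, so that $s\to J$ needs no buffer. Each $p_i$ and $q_i$ has one outgoing edge, so its actual value can also be chosen to avoid a buffer. This is a $B$-model to which Lemma 11 applies, and the test for hardness excludes an output-polynomial algorithm unless P = NP.

Here $n$ is linear in the length of $\Phi$, and $|\mathcal L|\le n$. An algorithm with time $2^{o(n)}(N+1)^{O(1)}$ would thus solve 3-SAT in time subexponential in the number of clauses. ETH excludes this (Impagliazzo et al., 2001). ∎

**Proof of Theorem 4.** (i) Realize the same model with ordinary AND and OR gates. Give $s$ the actual value 1 and the other sources the value 0. One NOT gate $\neg s$, counted in the first stage, feeds all the $p_i'$ and $q_i'$, and $J$ is the ordinary conjunction of $O$ and $s$. Every gate has actual value 0, so the deviation bits obey the equations above. The only actual literal in the body of any minimal rule is $s{=}1$. Hence only $s$ can be contested.

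(ii) Use the domain $\{0,1,2\}$ for all variables other than $T$, with all actual values 0. Compute $Y$ from the sources $p_i,q_i$ by a circuit for $f$, using $\min(1,a,b)$ for conjunction and $\min(1,\max(a,b))$ for disjunction. Let $O$ be the maximum of all these gates, computed by a chain. Set $T=1$ if and only if $Y\ge1$ or $O=2$. All mechanisms are non-decreasing.

Forcing any non-source variable other than $T$ to 2 cancels $T$. If only sources are forced to deviate, then $O\le1$, and witnesses can only lower values. So the remaining causes are the minimal true sets of $f$, and the test for hardness applies.

(iii) Let $G$ be a graph and $\theta\ge3$. Take a source $A_u$ with actual value 0 for each vertex, and a gate $E_{uv}=A_u\wedge A_v$ for each edge. Let $Z$ be 1 when at least $\theta$ sources are 1, and let $T=Z\vee\bigvee E_{uv}$.

The causes are $\{Z\}$, the singletons $\{E_{uv}\}$, the pairs $\{A_u,A_v\}$ for edges $uv$, and the sets of sources that correspond to independent sets of size $\theta$. Let $\mathcal L$ consist of the causes of the first three kinds. The test for hardness applies to the independent set problem. ∎
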